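# Hierarchical Maximum Entropy Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical maximum entropy (HME) shares information among density estimation problems in only one way: it constrains feature averages over groups of problems. We ask how much this restriction costs. Suppose that some estimator, of any kind, competes with all Gibbs distributions up to a sum of norms, one for each feature. We show that HME with suitable overlapping groups satisfies the same guarantee, multiplied by $O(\ln^{3/2} m)$, where $m$ is the total sample size. The factor does not depend on the norms, the number of features or the confidence level, and we prove that its order is optimal. For norms derived from Gaussian priors, a nearly linear number of explicit groups suffices. Overlap is essential: with $n$ problems, the best tree hierarchy can lose a factor $n^{1/2-o(1)}$.

## 1. Introduction

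Related estimation problems are often easier to solve together than apart. In the *hierarchical maximum entropy* (HME) method of Dudík, Blei and Schapire (2007a), relatedness is described by groups, and the fitted densities must approximately reproduce the pooled feature averages of every group.

Consider their application, the geographic distributions of species. Groups express the belief that all birds respond similarly to rainfall. Other beliefs look quite different. The response to temperature may vary smoothly with body mass, or be correlated along a phylogeny. Each such belief suggests its own regularizer or prior, and Dudík et al. close by pointing to general convex constraints. In this paper, we ask whether these extensions, *or any other estimators*, can offer guarantees that groups cannot.

For guarantees of the form proved for HME, we answer this question up to constant factors. Whatever any estimator attains, HME attains within a factor $O(\ln^{3/2}m)$, and sometimes no choice of groups and widths does better. The competing estimator may be randomized or computationally unbounded, and it need not return Gibbs distributions.

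Earlier work starts from a given regularizer or model. Guarantees are known for maxent with general convex constraints (Dudík et al., 2007b) and structured feature families (Cortes et al., 2015), and for broad classes of norm regularizers (Kakade et al., 2012; Lecué & Mendelson, 2017). Matching lower bounds are known for particular sharing patterns, such as coefficients common to all but a few tasks (Li & Li, 2026). Our comparison covers all norms and all estimators at once. Its closest relative in spirit is the universality of online mirror descent (Srebro et al., 2011), where the regularizer may be any convex function. Here we may choose only sets and widths.

The closest mathematical results are the decompositions of Talagrand (1987) and Bednorz and Latała (2014). They split a set of small Gaussian or Bernoulli width into short vectors and, in the Bernoulli case, a remainder of small $\ell_1$ norm. We borrow chaining with truncated increments from this literature. However, an arbitrary estimator does not hand us a width bound, and our vectors must be indicators of sets.

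In Section 2, we define the guarantees being compared. Universality is proved in Section 3 and the matching lower bound in Section 4. In Section 5, we study how many groups are needed and whether they can form a tree.

## 2. Attainable Guarantees

Fix a set $\mathcal Y$ of $n$ *classes*, sample sizes $m_y\ge1$ with total $m\ge2$, a finite set $\mathcal F$ of feature names, and $\delta\in(0,1/4]$. An *instance* consists of a finite space $\mathcal X$, features $f:\mathcal X\to[-1,1]$, and distributions $\pi_y$ on $\mathcal X$. An estimator sees the space, the features and $m_y$ samples from each $\pi_y$, all independent. It returns distributions $p=(p_y)$, with loss

$$\mathcal L(p)=\sum_y m_y\,\mathrm{RE}(\pi_y\parallel p_y),$$

where RE is relative entropy. Thus, class importance is proportional to sample size.

A matrix $\lambda\in\mathbb R^{\mathcal Y\times\mathcal F}$ specifies the Gibbs distributions $q_{\lambda_y}\propto\exp\{\sum_f\lambda_{y,f}f\}$, whose loss we write as $\mathcal L(\lambda)$. Its column $\lambda_f\in\mathbb R^{\mathcal Y}$ lists the responses of all species to one variable. A *penalty* is a function $N(\lambda)=\sum_fN_f(\lambda_f)$, where each $N_f$ is a norm on a subspace of $\mathbb R^{\mathcal Y}$ and is infinite elsewhere.

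An estimator *attains* $N$ if, on every instance, with probability at least $1-\delta$,

$$\mathcal L(\hat p)\le\mathcal L(\lambda)+N(\lambda)\quad\text{for all }\lambda.\tag{1}$$

The right-hand side is not random, so it suffices to prove this for each $\lambda$ separately.

A *design* is a family $\mathcal K$ of nonempty groups $k\subseteq\mathcal Y$, including the singletons, together with widths $b_{k,f}>0$ fixed in advance. With $\tilde\pi_y$ denoting the empirical distributions, HME solves

$$\max_p\sum_ym_y\mathrm H(p_y)\quad\text{s.t.}\quad\Big|\sum_{y\in k}m_y\big(\mathbf E_{\tilde\pi_y}[f]-\mathbf E_{p_y}[f]\big)\Big|\le b_{k,f}\ \text{ for all }k,f.$$

Let $m_k=\sum_{y\in k}m_y$. The width $2m_k$ is *vacuous*, so we may assume $b_{k,f}\le2m_k$. Unspecified widths are vacuous. By Hoeffding's inequality, the true distributions violate a constraint of width $\sqrt{2m_kh}$ with probability at most $2e^{-h}$.

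By duality (Dudík et al., 2007a, Theorem 1), HME returns the Gibbs distributions minimizing negative log likelihood plus $\Omega(\lambda)=\sum_f\Omega_f(\lambda_f)$, where

$$\Omega_f(v)=\min\Big\{\sum_kb_{k,f}|\eta_k|:\ v=\sum_k\eta_k\mathbf 1_k\Big\}.$$

If the true distributions satisfy the constraints, then negative log likelihood and $\mathcal L(\lambda)$ differ by a constant plus a linear term of magnitude at most $\Omega(\lambda)$. Hence, as in their Lemma 2, *HME attains $2\Omega$ whenever the true distributions are feasible with probability at least $1-\delta$.*

We write $|v|_1=\sum_ym_y|v_y|$ and $|v|_2^2=\sum_ym_yv_y^2$, while $\langle\cdot,\cdot\rangle$ is the unweighted inner product. Singletons alone give $\Omega_f(v)\le2|v|_1$. Scalar functions act on vectors coordinatewise. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3. Universality of HME

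We begin with two lemmas. The first shows that a few groups can represent any single vector. Let $D=2\lceil\log_2m\rceil+2$.

**Lemma 1.** *Every $w\in\mathbb R^{\mathcal Y}$ has a list of at most $D$ groups, called its digit groups, with the following property. If they belong to the design and have widths $b_{k,f}\le\sqrt{2m_kh}$, where $h\ge1$, then $\Omega_f(w)\le3\sqrt{Dh}\,|w|_2$.*

*Proof.* Scale so that $|w|_2=1$, which gives $|w_y|\le1$. For $0\le i\le\lceil\log_2m\rceil$, let $k_i^\pm$ contain the classes where $w_y$ has sign $\pm$ and the binary expansion of $|w_y|$ contains $2^{-i}$. Then

$$w=\sum_i2^{-i}\big(\mathbf 1_{k_i^+}-\mathbf 1_{k_i^-}\big)+r,\qquad|r|_1\le1,\qquad\sum_{i,\pm}4^{-i}m_{k_i^\pm}\le1.$$

By Cauchy–Schwarz, $\Omega_f(w)\le\sqrt{2Dh}+2\le3\sqrt{Dh}$. ■

The second lemma says that an attainable penalty has small unit balls. It adapts the classical link between estimation and metric entropy (see Yang & Barron, 1999). Large coefficients saturate a binary feature, so we measure approximation by the truncated quantity

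$$\rho_R(v)=\sum_ym_y\min\{1,R^2v_y^2\},\qquad\text{which satisfies}\quad\tfrac12\rho_R(v)\le|\tanh Rv|_2^2\le\rho_R(v).$$

**Lemma 2.** *Suppose that some estimator attains $N$. Let $A=800$ and $\Theta_f=\{v:N_f(v)\le1\}$. There are numbers $\delta_f\ge0$ with $\sum_f\delta_f\le\delta$ and, for each $f$, sets $T_j\subseteq\Theta_f$, $j\in\mathbb Z$, such that*

*(a) every $\theta\in\Theta_f$ has some $t\in T_j$ with $\rho_{4^j}(\theta-t)\le A4^j$;*

*(b) $\ln|T_j|\le C4^j$;*

*(c) $T_j=\{0\}$ whenever $4^j<\frac1{24}\ln(1/\delta_f)$.*

*Proof.* Take $\mathcal X=\{\pm1\}^{\mathcal F}$ with the coordinates as features, and let $\hat\nu_f=(\mathbf E_{\hat p_y}[f])_{y}$. Fix $f$. Let $P_v$ describe the experiment in which the truth is Gibbs with $\lambda_f=v$ and all other columns zero. The true means of $f$ are then $\tanh v$. By Eq. (1) and Pinsker's inequality, with $P_v$-probability at least $3/4$,

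$$|\hat\nu_f-\tanh v|_2^2\le2N_f(v),\qquad|\hat\nu_{f'}|_2^2\le2N_f(v)\ \text{ for all }f'\ne f.\tag{2}$$

Bounding relative entropy by $\chi^2$ for each sample gives $\mathrm{RE}(P_v\parallel P_0)\le|\tanh v|_2^2$. If an event $E$ has $P_v(E)\ge3/4$ and $P_0(E)\le1/4$, then data processing yields

$$|\tanh v|_2^2\ \ge\ \tfrac34\ln\frac1{P_0(E)}-0.57\ \ge\ \tfrac13\ln\frac1{P_0(E)}.\tag{3}$$

Let $E_f$ be the event that $|\hat\nu_f|_2$ is positive and strictly exceeds every other $|\hat\nu_{f'}|_2$. Set $\delta_f=P_0(E_f)$ and $\ell=\ln(1/\delta_f)$, possibly infinite. These events are disjoint. Under $P_0$, Eq. (1) forces $\hat p$ to be uniform, so $\sum_f\delta_f\le\delta$ and $\ell>1$.

*Small scales.* Let $R<\ell/24$ and $\theta\in\Theta_f$. The function $\psi(R')=|\tanh R'\theta|_2^2/R'$ is continuous and tends to zero at the origin. If $\psi(R)>8$, then some $R'\le R$ has $8<\psi(R')<\ell/(3R)$. The vector $v=R'\theta$ satisfies

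$$8N_f(v)<|\tanh v|_2^2<\ell/3.$$

By the first inequality, Eq. (2) implies $E_f$. The second then contradicts Eq. (3). Hence $\rho_R(\theta)\le16R$, and we may take $T_j=\{0\}$ in the range of (c).

*Induction.* Suppose $T_j$ is constructed, $R=4^j$ and $4R\ge\ell/24$. For each $t\in T_j$, consider the points $\theta\in\Theta_f$ with $\rho_R(\theta-t)\le AR$. Choose a maximal subset whose images $\tanh R(\theta-t)$ are more than $4\sqrt R$ apart in $|\cdot|_2$.

For a chosen point, $v=R(\theta-t)$ has $N_f(v)\le2R$. The events $|\hat\nu_f-\tanh v|_2\le2\sqrt R$ are disjoint, and by Eqs. (2–3) each has $P_0$-probability at least $e^{-3AR}/4$. So at most $4e^{3AR}$ points are chosen. Let $T_{j+1}$ be their union over $t$. Since $R\ge1/96$, we get $\ln|T_{j+1}|\le\ln|T_j|+CR$. Summing these increments proves (b).

For (a), take $\theta$ and its approximation $t\in T_j$. By maximality, the image of $\theta$ is within $4\sqrt R$ of the image of a chosen point $\theta'$. The classes where $R|\theta_y-t_y|>1$ or $R|\theta'_y-t_y|>1$ hold at most $2AR$ samples. On the other classes, we use $\tanh'\ge0.4$ on $[-1,1]$. Therefore

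$$\rho_{4R}(\theta-\theta')\le2AR+16\cdot(0.4)^{-2}\cdot16R=4AR.\qquad■$$

We now obtain a design by taking digit groups of the differences between successive approximations.

**Theorem 3.** *If any estimator attains a penalty $N$, then there is a design with which HME attains $C(\ln m)^{3/2}N$, at the same confidence level.*

*Proof.* Fix $f$ and let $J=\lceil\log_4m\rceil$. For $\theta\in\Theta_f$, choose $t_j\in T_j$ as in Lemma 2(a), for $-5\le j\le J$. By (c), $t_{-5}=0$. Let $w_j$ be $t_{j+1}-t_j$ with every coordinate clipped to $[-2\cdot4^{-j},2\cdot4^{-j}]$, and define $r$ by

$$\theta=r+\sum_{j=-5}^{J-1}w_j.$$

The vector $w_j$ belongs to a set $W_j$ that does not depend on $\theta$, with $\ln|W_j|\le C4^j$. Writing $R=4^j$, we have

$$|w_j|_2^2\le\frac4{R^2}\rho_R(t_{j+1}-t_j)\le\frac8{R^2}\big(\rho_R(\theta-t_j)+\rho_{4R}(\theta-t_{j+1})\big)\le\frac{40A}{4^j}.\tag{4}$$

Next we bound $r$. Call $y$ *far* at level $j$ if $|\theta_y-t_{j,y}|>4^{-j}$. Such classes hold at most $A4^j$ samples. There are none at level $-5$, because $A<4^5$. If $y$ is never far, then none of its increments is clipped and $|r_y|\le1/m$. If it is first far at level $\sigma$, then its increments with $j\le\sigma-2$ are not clipped, so

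$$|r_y|\le4^{1-\sigma}+\sum_{j\ge\sigma-1}2\cdot4^{-j}\le15\cdot4^{-\sigma}.$$

Summing over classes gives $|r|_1\le1+15A(J+5)$.

By (c), $w_j=0$ unless $\ln(1/\delta_f)\le96\cdot4^j$. For each level satisfying this inequality, include the digit groups of every vector in $W_j$, with widths $b_{k,f}=\sqrt{2m_kh_j}$, where

$$h_j=\ln\frac{2D(J+5)|W_j|}{\delta_f}\le C(4^j+\ln D).$$

A group that occurs several times keeps its smallest width. By the union bound, the truth violates one of these constraints with probability at most $\delta_f$. Lemma 1 and Eq. (4) give

$$\Omega_f(\theta)\le2|r|_1+C\sqrt D\sum_{j=-5}^{J-1}\big(1+2^{-j}\sqrt{\ln D}\big)\le C(\ln m)^{3/2}.$$

By homogeneity, $\Omega_f\le C(\ln m)^{3/2}N_f$. Repeat the construction for every feature. Since $\sum_f\delta_f\le\delta$, HME attains $2\Omega$. ■

Note that the competitor was only run on well-specified instances with independent binary features. Its success there already implies a guarantee for HME with arbitrary features and arbitrary true distributions.

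The proof also covers competitors whose guarantee (1) has an additive constant $\Delta\ge0$. Put $\ell=\Delta+\ln(|\mathcal F|/\delta)$ and $\delta_f=e^{-\ell}$, and enlarge $N_f$ to $N_f+\sqrt\ell\,|\cdot|_2$. The small scales of Lemma 2 follow from $\rho_R(\theta)\le R^2/\ell$. In the induction we have $\Delta\le96R$, so only the absolute constants change, including $A$ and the lowest level. Thus, HME attains $C(\ln m)^{3/2}$ times the enlarged penalty.

## 4. A Matching Lower Bound

The proof of Theorem 3 loses $\ln m$ across levels and $\sqrt{\ln m}$ across digits. In this section, we show that both losses can be unavoidable at once. We use a single feature and drop the subscript $f$.

We first derive necessary conditions on a design. Let $b'_k=\min\{b_k,m_k\}$ and

$$\|z\|_{\mathcal K}=\max_{k\in\mathcal K}|\langle z,\mathbf 1_k\rangle|/b'_k.$$

Let $S$ have independent coordinates, with $S_y$ a sum of $m_y$ independent random signs.

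**Lemma 4.** *If HME attains $N$, then $\langle z,v\rangle\le\|z\|_{\mathcal K}N(v)$ for all $z$ and all $v$ with $N(v)<\infty$. Moreover, $\mathbf E\|S\|_{\mathcal K}\le4$ and $b'_k\ge\sqrt{m_k}/6$ for all $k$.*

*Proof.* Let $\|z\|_{\mathcal K}=1$. Take $\mathcal X=\{\pm z_y/m_y:y\in\mathcal Y\}\subseteq[-1,1]$ with $f(x)=x$, and let $\pi_y$ be the point mass at $z_y/m_y$. The uniform distributions are feasible, so HME returns them. Now

$$\mathcal L(\varepsilon v)=\mathcal L(0)-\varepsilon\langle z,v\rangle+O(\varepsilon^2),$$

and Eq. (1) gives the first claim as $\varepsilon\downarrow0$.

Next let every $\pi_y$ be uniform on $\{\pm1\}$. Eq. (1) forces a uniform output, which must be feasible. Hence $\|S\|_{\mathcal K}\le1$ with probability at least $3/4$. Any norm $Z$ of a random-sign sum of vectors satisfies $\mathbf E[Z^2]\le2(\mathbf EZ)^2$ (Latała & Oleszkiewicz, 1994). The Paley–Zygmund inequality then gives $\Pr(Z>\mathbf EZ/4)\ge9/32>1/4$, so $\mathbf E\|S\|_{\mathcal K}\le4$. Finally, $\sqrt{m_k/2}\le\mathbf E|\langle S,\mathbf 1_k\rangle|\le4b'_k$. ■

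The competing estimator will aggregate candidates by the shifted-loss method of van der Hoeven et al. (2023). We prove the version needed here, since our samples are not identically distributed. Let $q_0$ be the uniform distribution.

**Lemma 5.** *Assume that $m\ge6$ and that each $m_y$ is divisible by 3. Let $p^i$ be countably many positive candidates, with weights $\omega_i>0$ of sum at most one. From $m_y/3$ fresh samples per class we can construct $\hat p$ such that, for each $i$ and $M$ with $p^i_y\le e^Mq_0$ for all $y$, with probability at least $1-\delta'$,*

$$\mathcal L(\hat p)\le\mathcal L(p^i)+6\ln(e/\omega_i)+6(1+M+\ln m)\ln(1/\delta').$$

*Proof.* List the $T=m/3$ samples as $(X_t,y_t)$ in a fixed order. At time $t$, let $p_t$ be $q_0/T$ plus $1-1/T$ times the weighted average of the $p^i_{y_t}$. Then multiply weight $i$ by $(1+r_{t,i})/2$, where $r_{t,i}=p^i_{y_t}(X_t)/p_t(X_t)$. The total weight grows by a factor of at most $1+1/T$ per step, so

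$$\prod_t\frac{1+r_{t,i}}2\le\frac e{\omega_i}.\tag{5}$$

Fix $i$, and let $\gamma=1/(1+M+\ln m)$ and $u=\frac12\ln r_{t,i}$. Then $\gamma(1+2u)\le1$. We claim that

$$\Big(\frac2{1+r_{t,i}}\Big)^\gamma=(1-\tanh u)^\gamma\le1-\gamma u.$$

For $u\le0$, this follows from Bernoulli's inequality. For $u\ge0$, compare logarithmic derivatives on $[0,u]$, using

$$(1+\tanh u)(1-\gamma u)\ge\frac{1+2u}{1+u}\cdot\frac{1+u}{1+2u}=1.$$

Let $\Delta_t=\mathrm{RE}(\pi_{y_t}\parallel p_t)-\mathrm{RE}(\pi_{y_t}\parallel p^i_{y_t})$, the conditional expectation of $2u$ given the past. By the claim, $\prod_t\big(2/(1+r_{t,i})\big)^\gamma e^{\gamma\Delta_t/2}$ has expectation at most one. Markov's inequality and Eq. (5) give, with probability at least $1-\delta'$,

$$\sum_t\Delta_t\le2\ln(e/\omega_i)+(2/\gamma)\ln(1/\delta').$$

Let $\hat p_y$ be the average of $p_t$ over the times with $y_t=y$. By convexity, $\mathcal L(\hat p)-\mathcal L(p^i)\le3\sum_t\Delta_t$. ■

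**Theorem 6.** *Fix $\delta\in(0,1/4]$. For arbitrarily large $m$, there are classes of equal sample size and an attainable penalty $N'$ such that HME, with any design, attains $\kappa N'$ only if $\kappa\ge c\,\delta(\ln m)^{3/2}$.*

*Proof.* Let $s$ be a large integer. Form disjoint *cells* $a=s+1,\dots,s^2$ of $s$ classes each, and give every class $\bar m=3n^2$ samples. Thus $m\le3s^9$.

Let $u^a$ have entries $1,2^{-1/2},\dots,s^{-1/2}$ on cell $a$ and vanish elsewhere. Put $H=\sum_{i\le s}1/i$ and $\phi^a=u^a/\sqrt{\bar mH}$, so that $|\phi^a|_2=1$. On the span of these vectors, define

$$N\Big(\sum_a\alpha_a\phi^a\Big)=\max_a\,a|\alpha_a|.$$

We abbreviate this vector as $\alpha$. Boxes with sides $1/a$ are a classical example of the gap between entropy and Gaussian width (see Dudík et al.'s namesake-free predecessor in this area, Dudley, 1967). We show that HME attains $\kappa N$ only if $\kappa\ge c(\ln s)^{3/2}$, whereas $N'=(C/\delta)N$ is attainable.

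*Every design loses.* Suppose that HME attains $\kappa N$. The mean central limit theorem (Goldstein, 2010) couples $S_y$ with a standard normal $g_y$ so that $\mathbf E|S_y-\sqrt{\bar m}g_y|\le1$. Do this independently for each class. By Lemma 4,

$$\mathbf E\|\sqrt{\bar m}\,g\|_{\mathcal K}\le4+6n/\sqrt{\bar m}\le8.$$

Now let $z=\sqrt{\bar m}\sum_a\zeta_au^a$, with independent standard normal $\zeta_a$. The norm $\|\cdot\|_{\mathcal K}$ is a maximum of inner products with the vectors $\pm\mathbf 1_k/b'_k$. A difference $v$ of two such vectors takes at most three nonzero values. Any $i$ entries of $u^a$ sum to at most $2\sqrt i$, so Cauchy–Schwarz gives $\langle u^a,v\rangle^2\le12\sum_{y\in a}v_y^2$. Hence

$$\mathbf E\langle z,v\rangle^2\le12\,\mathbf E\langle\sqrt{\bar m}\,g,v\rangle^2.$$

By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected maximum (Vershynin, 2018). Thus $\mathbf E\|z\|_{\mathcal K}\le8\sqrt{12}$. Apply the first part of Lemma 4 with $\alpha_a=\operatorname{sign}(\zeta_a)/a$ and take expectations:

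$$8\sqrt{12}\,\kappa\ge\sqrt H\sum_a\frac{\mathbf E|\zeta_a|}a\ge c(\ln s)^{3/2}.$$

*The competing estimator.* Let $\mu_a=\sum_y\bar m\phi^a_y(\mathbf E_{\pi_y}[f]-\mathbf E_{q_0}[f])$. The loss decomposes as $\mathcal L(\alpha)=\mathcal L(0)+\sum_aL_a(\alpha_a)$, where

$$L_a(0)=0,\qquad L_a'(0)=-\mu_a,\qquad0\le L_a''\le1.\tag{6}$$

The last bound holds because $f$ has variance at most one under every distribution. Split each class's sample into thirds. The first two thirds give mutually independent, unbiased plug-in estimates $\hat\mu_a,\hat\mu'_a$, each of variance at most 3. Set

$$\tau=1/\ln s,\qquad Q=\sum_a\mu_a^2/a,\qquad\hat Q=\sum_a\hat\mu_a\hat\mu'_a/a.$$

If $\hat Q<\tau/2$, return the uniform distributions. Otherwise, use the last third to apply Lemma 5 to the following candidates. For each integer $R\ge\sqrt s$, take all $\alpha'$ such that

- $\alpha'_a$ is an integer with $|\alpha'_a|\le\lceil R/a\rceil$, for $a\le R$;
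- $\alpha'_a=\epsilon_a\hat\mu_a$, where $\epsilon_a=(R/a)^{2/3}$, for $a>R$.

For each $R$, there are at most $\prod_{a=1}^R(5R/a)\le e^{3R}$ candidates, so we can give each the weight $e^{-4R}$. Since $|\hat\mu_a|\phi_y^a\le2\sqrt s$, their Gibbs coefficients have magnitude at most $2R$. We may therefore take $M=4R$.

*Analysis of the test.* The statistic $\hat Q$ has mean $Q$ and variance at most $(6Q+9)/s$. For large $s$, Chebyshev's inequality gives $|\hat Q-Q|\le\max\{Q,\tau\}/4$ with probability at least $1-\delta/4$. Assume this event.

If we return the uniform distributions, then $Q\le\tau$, so $\sum_a|\mu_a|/a\le\sqrt{Q\ln s}\le1$. By Eq. (6), $\mathcal L(0)\le\mathcal L(\alpha)+N(\alpha)$ for every $\alpha$, as required. Otherwise, $Q\ge\tau/4$.

*Analysis of the aggregate.* Fix $\alpha$ and let $R=\lceil\max\{N(\alpha),\sqrt s\}\rceil$. For $a\le R$, unbiased rounding and Eq. (6) show that one of the integers $\lfloor\alpha_a\rfloor,\lceil\alpha_a\rceil$ increases $L_a$ by at most $1/8$. These choices determine a candidate $\alpha'$.

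For $a>R$, write $\hat\mu_a=\mu_a+\xi_a$. We have $|\alpha_a\mu_a|\le\epsilon_a\mu_a^2/4+\alpha_a^2/\epsilon_a$ and $\alpha_a^2\le\epsilon_a^3$. Together with Eq. (6), this gives

$$\begin{aligned}L_a(\alpha'_a)-L_a(\alpha_a)&\le-\epsilon_a\hat\mu_a\mu_a+\tfrac12\epsilon_a^2\hat\mu_a^2+|\alpha_a\mu_a|\\&\le-\tfrac14\epsilon_a\mu_a^2-\epsilon_a(1-\epsilon_a)\mu_a\xi_a+\epsilon_a^2\big(1+\tfrac12\xi_a^2\big).\end{aligned}$$

Let $G=\sum_{a>R}\epsilon_a\mu_a^2$, and note that $\sum_{a>R}\epsilon_a^2\le3R$. The sum of the middle terms has mean zero and variance at most $3G$. It is therefore at most $\sqrt{12G/\delta}\le G/8+24/\delta$, except with probability $\delta/4$. By Markov's inequality, the last terms sum to at most $CR/\delta$, except with probability $\delta/4$. Lemma 5 with $\delta'=\delta/4$, together with $\ln m\le CR$, now yields

$$\mathcal L(\hat p)\le\mathcal L(\alpha)-G/8+CR/\delta.$$

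If $N(\alpha)\ge\sqrt s$, then $R\le2N(\alpha)$ and we are done. Otherwise $R=\lceil\sqrt s\rceil$, so every cell has $a>R$ and $\epsilon_a\ge s^{2/3}/a$. Hence $G\ge s^{2/3}Q\ge s^{2/3}/(4\ln s)$, which exceeds $8CR/\delta$ for large $s$. In this case $\mathcal L(\hat p)\le\mathcal L(\alpha)$. The four failure probabilities sum to $\delta$. ■

Thus, at any fixed confidence level, the worst-case price of using groups is of order exactly $(\ln m)^{3/2}$.

## 5. Gaussian Priors and Tree Hierarchies

The design of Theorem 3 may be very large. A small one is available when relatedness is described by a covariance matrix $\Sigma$ over classes, as with a Gaussian prior or a task kernel (Evgeniou et al., 2005). Factor $\Sigma=\sum_{i=1}^nv_iv_i^\top$, and let

$$\|v\|_\Sigma=\min\Big\{\Big(\sum_i\alpha_i^2\Big)^{1/2}:\ v=\sum_i\alpha_iv_i\Big\}$$

be the associated kernel norm.

**Theorem 7.** *Let $h=\ln(2nD|\mathcal F|/\delta)$. With at most $nD$ groups besides the singletons, HME attains*

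$$6\Big(Dh\sum_ym_y\Sigma_{yy}\Big)^{1/2}\sum_f\|\lambda_f\|_\Sigma.$$

*Proof.* Use the digit groups of $v_1,\dots,v_n$ with widths $\sqrt{2m_kh}$. The truth is feasible with probability at least $1-\delta$. By Lemma 1, $\Omega_f(\sum_i\alpha_iv_i)\le3\sqrt{Dh}\sum_i|\alpha_i||v_i|_2$. Apply Cauchy–Schwarz and $\sum_i|v_i|_2^2=\sum_ym_y\Sigma_{yy}$. ■

For instance, if responses are believed to be proportional to body mass, it suffices to group species by the binary digits of their normalized body mass.

These groups overlap. Our last result shows that overlap cannot be avoided, and that general norms can require superpolynomially many groups. A design is a *tree* if any two of its groups are nested or disjoint.

**Theorem 8.** *Consider one feature and classes with a common sample size $\bar m$.*

*(a) If $n=2^d$ with $d\ge1$, then HME with $2d$ groups besides the singletons attains a penalty $N$ such that a tree attains $\kappa N$ only if $\kappa\ge c\sqrt n\big/\big(d\sqrt{\ln(d/\delta)}\big)$.*

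*(b) For every integer $K\ge n$, there is an attainable $N$ such that a design with at most $K$ groups attains $\kappa N$ only if $\kappa\ge c\sqrt n/\ln(K/\delta)$.*

*Proof.* Given a list of $I$ vectors in $\{\pm1\}^{\mathcal Y}$, use their level sets as groups, with widths $\sqrt{2m_kh}$ and $h=\ln(4I/\delta)$. HME attains $N=2\Omega$, and $N(\chi)\le4\sqrt{mh}$ for each listed $\chi$. If another design $\mathcal K$ attains $\kappa N$, then Lemma 4 gives, for all $z$,

$$\langle z,\chi\rangle\le24\kappa\sqrt{nh}\,\max_{k\in\mathcal K}\frac{|\langle z,\mathbf 1_k\rangle|}{\sqrt{|k|}}.\tag{7}$$

For (a), identify $\mathcal Y$ with $\{\pm1\}^d$ and list the $d$ coordinate functions. Given a tree, order the classes so that every group is an interval, and split them into $n/2$ consecutive pairs. Some coordinate $\chi$ separates at least $n/(2d)$ pairs. Let $z$ equal $\chi$ on these pairs and zero elsewhere. Then $\langle z,\chi\rangle\ge n/d$. An interval splits at most two pairs, so $|\langle z,\mathbf 1_k\rangle|\le2$. Now apply Eq. (7).

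For (b), fix a family of at most $K$ groups. With probability at least $1/2$, a random sign vector $\chi$ satisfies $|\langle\chi,\mathbf 1_k\rangle|\le\sqrt{2|k|\ln(4K)}$ for all of them. There are at most $2^{nK}$ families, so some list of $I=nK+1$ vectors contains such a $\chi$ for every family. Apply Eq. (7) with $z=\chi$. ■

Part (a) describes species classified by $d$ crossing traits, such as nocturnal or diurnal, and migratory or resident. Whichever taxonomy we choose, its guarantee for some trait is no better, up to logarithms, than that of fitting every species separately.

## 6. Conclusion

We have shown that overlapping groups reproduce every attainable guarantee of the form (1) within a factor of order $(\ln m)^{3/2}$, and that this order is optimal. Richer methods can still offer much shorter descriptions of relatedness. They can also use penalties that couple different features, which lie outside our comparison. Our lower bound uses one feature, and we do not know whether the exponent decreases when many features share the same norm.
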